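# The best line search for the potential reduction method in semi-infinite linear programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast Ye's potential reduction method, in the semi-infinite form given by Lim and Moore, can be made by a suitable choice of step lengths. The answer is expressed through an effective number of constraints $N(r)$. For bounded, strictly feasible problems, damping the step by the *square* of its relative sup norm gives accuracy $\epsilon$ in $O(N(C/\epsilon)\ln(1/\epsilon))$ iterations. This extends to infinite-dimensional Hilbert space when a ball constraint is included in the barrier. Conversely, for every rotation invariant description of a half ball there is a starting point from which, with the optimal value as lower bound, *every* choice of step lengths needs $\Omega(N(C'/\epsilon))$ iterations. For $C^2$ constraints indexed by a closed manifold, the worst case is therefore of order $1/\epsilon$, up to a logarithm, in dimension one, and $e^{\Theta(1/\epsilon)}$ in dimension two. In higher dimensions every line search can fail.

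## 1 Introduction

A constraint that must hold at every time, or at every point of a surface, leads to a barrier function that is an integral of logarithms. Such a barrier may stay finite on the boundary, so the usual analysis of interior point methods does not apply. Lim and Moore [5] use it to extend Ye's potential reduction method [13], with exact line search, to semi-infinite LP. Their convergence theorem assumes that the discretized algorithms converge uniformly in the mesh. In this paper we ask when some line search makes their search direction work without such an assumption, and how many iterations the best one needs.

Todd [9] identified the interior point methods that have semi-infinite limits. Powell [6, 7] showed that Karmarkar's algorithm behaves badly on a circle of constraints and on its discretizations, and Vanderbei [12] proved that affine scaling can converge to a nonoptimal point. Both results concern specified step rules. On the positive side, Schättler [8] proved convergence of a method of analytic centers. Tunçel and Todd [11], whose work is the closest to ours, proposed that smoothness should replace the number of constraints in complexity estimates, and obtained such estimates for some subclasses of problems. Azmi and De Marchi [2] analyze proximal gradient methods for integral barriers. It is known from maximum entropy estimation [3, 4] that the gradient of the barrier blows up at the boundary for smooth data on index sets of dimension one or two, but need not in higher dimensions. For finite LP, Todd and Ye [10] give lower bounds for long-step primal-dual methods.

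We are not aware of earlier matching upper and lower bounds for a semi-infinite interior point direction. We prove an upper bound for one explicit step rule, with no smoothness assumption (Theorems 4.1 and 4.2). We then show that on a family of half balls no step rule improves on it, apart from constants and a logarithm (Theorem 5.1). Each lower bound concerns one fixed problem and one fixed starting point, and allows steps arbitrarily close to the boundary. Finally, we show that exact line search, and damping by any power in $[1,2)$, can both fail in two variables (Proposition 5.1).

## 2 Semi-infinite LP and the effective number of constraints

Let $X$ be a real Hilbert space, $T$ a compact metric space, and $\mu$ a Borel probability measure with support $T$. Let $a:T\to X$ and $b:T\to\mathbf R$ be continuous, and let $0\ne c\in X$. The problem is

$$(P)\qquad \langle c,x\rangle\to\min,\qquad s(\eta,x):=b(\eta)-\langle a(\eta),x\rangle\ge0\quad(\eta\in T).$$

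Its optimal value is $z^*$. In [5], $T$ consists of $m$ copies of $[0,1]$ and $\mu$ is Lebesgue measure divided by $m$. A discretization of (P) is the case of finite $T$.

**Assumption 2.1** *A strictly feasible point $x^0$ and a number $z^0\le z^*$ are given.*

**Assumption 2.2** *The feasible set is bounded.*

Dividing each constraint by its slack at $x^0$ changes no search direction, so we take $s(\cdot,x^0)\equiv1$.

Assumption 2.2, which is also made in [5], forces $\dim X<\infty$. Indeed, $a(T)$ is compact, so an infinite orthonormal sequence $e_k$ would have $\max_\eta|\langle a(\eta),e_k\rangle|\to0$, and the feasible set would contain arbitrarily long segments. Infinite-dimensional problems are treated in Theorem 4.2.

For strictly feasible $x$ define

$$F(x)=-\int\ln s(\eta,x)\,d\mu,\qquad G(x)=\int\frac{d\mu}{s(\eta,x)},\qquad \delta(x)=\min_\eta s(\eta,x).$$

Put $D=-\inf F$, so that $0\le D<\infty$. Jensen's inequality gives $F\le\ln G$. Also $\delta\le1$, since otherwise $x-x^0$ would be a recession direction. For $r\ge1$, the *effective number of constraints* is

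$$N(r)=\sup\left\{\frac1{G(x)\delta(x)}:\ x\text{ strictly feasible},\ G(x)\le r\right\}\in[1,\infty]. \tag{1}$$

The quotient is the harmonic mean of the slacks divided by the smallest slack. For $M$ equally weighted constraints it never exceeds $M$.

**Proposition 2.1** *(i) $N(r)$ is finite for all $r$ if and only if $\int d\mu/s(\cdot,y)=\infty$ at every boundary point $y$.*

*(ii) Suppose that $\mu\{s(\cdot,x)\le\delta(x)+\sigma\}\ge\kappa\sigma^\gamma$ for all strictly feasible $x$ and all $0<\sigma\le1$, where $\kappa>0$. Then*

$$N(r)\le\frac2\kappa\Big(\frac{2r}\kappa\Big)^{\gamma/(1-\gamma)}\ \text{ if }0<\gamma<1,\qquad N(r)\le\frac2\kappa e^{1+r/\kappa}\ \text{ if }\gamma=1.$$

**Proof:** (i) Suppose $N(r)=\infty$. Since $G\ge e^{-D}$, there are points with $G\le r$ and $\delta\to0$. A cluster point $y$ lies on the boundary and has $G(y)\le r$ by Fatou's lemma. Conversely, if $G(y)<\infty$ at a boundary point, then $(1-\lambda)y+\lambda x^0$ has $\delta=\lambda$ and, by convexity, $G\le\max\{1,G(y)\}$.

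(ii) Taking $\sigma=\delta$ gives $G\delta\ge\kappa\delta^\gamma/2$. If $\gamma<1$ and $G\le r$, this implies $\delta^{1-\gamma}\ge\kappa/(2r)$, and the first bound follows. If $\gamma=1$, Fubini's theorem gives

$$G\ge\kappa\int_0^1\frac{\sigma\,d\sigma}{(\delta+\sigma)^2}\ge\kappa\Big(\ln\frac1\delta-1\Big),$$

so $\delta\ge e^{-1-r/\kappa}$. ∎

## 3 Algorithm

Fix $\rho>1$; this is the parameter of [5] divided by $m$. For strictly feasible $x$ and $z\le z^*$, let

$$\Delta=\langle c,x\rangle-z>0,\qquad t=\rho/\Delta,\qquad \phi(x,z)=\rho\ln\Delta+F(x).$$

The search direction of [5, 13] is, up to a positive factor,

$$d(x,z)=-Q(x)^{-1}\big(tc+\nabla F(x)\big),\qquad Q=\nabla^2F=\int\frac{a\otimes a}{s^2}\,d\mu .$$

The operator $Q$ is positive definite by Assumption 2.2. Put $u=\langle a,d\rangle/s(\cdot,x)$ and $U=\|u\|_\infty$, and let $\|u\|_2$ be the norm in $L^2(\mu)$. Then $s(\cdot,x+\tau d)=(1-\tau u)\,s(\cdot,x)$, and the equation for $d$ reads

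$$tc+\int(1+u)\frac as\,d\mu=0. \tag{2}$$

**Lemma 3.1** *For every $y\in X$,*

$$t\langle c,x-y\rangle=\int(1+u)\,d\mu-\int(1+u)\frac{s(\cdot,y)}{s(\cdot,x)}\,d\mu. \tag{3}$$

*In particular, if $U\le1$ then $\langle c,x\rangle-t^{-1}\int(1+u)\,d\mu\le z^*$.*

**Proof:** Pair (2) with $x-y$. For the last statement, take $y$ optimal. ∎

This is the usual lower bound of [13]. Let $\theta=\min\{1,(\rho-1)/2\}$.

**Algorithm (S):**

```
x = x^0;  z = z^0;
while <c,x> − z > ε do
  begin
    compute t, d, u and U;
    if U ≤ θ then  z = <c,x> − (1/t) ∫ (1+u) dμ
             else  x = x + τ d  with  τ = 1 / (4 max{1,U}²)
  end
```

Since $\tau U\le1/4$, all iterates are strictly feasible. The analysis rests on two lemmas. The first compares the two norms of $u$.

**Lemma 3.2** *If $r\ge1$ and $G(x)\le r$, then $U^2\le12N(3r)\|u\|_2^2$.*

**Proof:** We may assume $d\neq0$. We use only the definition of $u$, so after scaling $d$, and changing its sign if necessary, we may assume $\max u=U=1$. Then $y=x+d$ is a boundary point. Let

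$$E=\{u>1/2\},\qquad \lambda=\mu(E)/r\in(0,1],\qquad y_\lambda=(1-\lambda)y+\lambda x^0 .$$

We have $\delta(y_\lambda)=\lambda$. Outside $E$ we have $s(\cdot,y)\ge s(\cdot,x)/2$, so by convexity

$$\frac1{s(\cdot,y_\lambda)}\le\frac{2(1-\lambda)}{s(\cdot,x)}+\lambda .$$

Hence $G(y_\lambda)\le2r+\mu(E)/\lambda=3r$. By (1), $N(3r)\ge1/(3r\lambda)=1/(3\mu(E))$. Finally, $\|u\|_2^2\ge\mu(E)/4$. ∎

The second lemma shows that squared damping keeps $G$ under control. Put $B=G-F$ and $\Delta^0=\langle c,x^0\rangle-z^0$. The function $B-1$ is the Bregman distance of $F$ between $x^0$ and $x$; such distances are standard Lyapunov functions for Hessian Riemannian flows [1]. Since $-D\le F\le\ln G\le G/2$, we have

$$B-D\le G\le2B. \tag{4}$$

**Lemma 3.3** *The step $x^+=x+\tau d$ of Algorithm (S) satisfies*

$$\phi(x^+,z)\le\phi(x,z)-\tfrac34\tau\|u\|_2^2, \tag{5}$$

$$B(x^+)\le\max\{B(x),\ 2+D+2t\Delta^0\}. \tag{6}$$

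**Proof:** Pairing (2) with $d$ gives $t\langle c,d\rangle+\int u\,d\mu=-\|u\|_2^2$. Since $|\tau u|\le1/4$, we have $-\ln(1-\tau u)\le\tau u+\tau^2u^2$. By concavity of the logarithm, the change in $\phi$ is therefore at most $-\tau(1-\tau)\|u\|_2^2$. This proves (5).

Next, $F(x^+)-F(x)\ge\tau\int u\,d\mu$. Since $\tau U^2\le1/4$,

$$G(x^+)-G(x)=\int\frac1s\Big(\tau u+\frac{\tau^2u^2}{1-\tau u}\Big)d\mu\le\tau\int\frac us\,d\mu+\frac\tau2G(x).$$

Equation (3) with $y=x^0$ gives

$$\int\frac us\,d\mu-\int u\,d\mu=1-G(x)+t\langle c,x^0-x\rangle\le1-G(x)+t\Delta^0 .$$

Thus $B(x^+)-B(x)\le\tau(1+t\Delta^0-G(x)/2)$. By (4),

$$B(x^+)\le\Big(1-\frac\tau2\Big)B(x)+\frac\tau2\,(2+D+2t\Delta^0),$$

which implies (6). ∎

## 4 Convergence results

**Theorem 4.1** *Let Assumptions 2.1 and 2.2 hold. For $0<\epsilon<\Delta^0$ put $r_\epsilon=4+2D+4\rho\Delta^0/\epsilon$. Algorithm (S) stops after at most*

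$$1+\frac{64}{\theta^2}\,N(3r_\epsilon)\Big(\rho\ln\frac{\Delta^0}\epsilon+D\Big)$$

*iterations. If $N(r)$ is finite for all $r$ and the stopping test is omitted, then $\langle c,x^k\rangle-z^k\to0$, so every cluster point of the iterates is optimal.*

**Proof:** Assume $N:=N(3r_\epsilon)<\infty$. Every iteration that is carried out has $t\le\rho/\epsilon$. Since $B(x^0)=1$, (6) and (4) give $G\le r_\epsilon$ at all iterates, including the last.

By (5) and Lemma 3.2, a step in $x$ lowers $\phi$ by at least

$$\frac34\cdot\frac1{4\max\{1,U\}^2}\cdot\frac{U^2}{12N}\ge\frac{\theta^2}{64N}.$$

An update of $z$ is valid by Lemma 3.1, and it multiplies $\Delta$ by at most $(1+\theta)/\rho$. It therefore lowers $\phi$ by at least $\rho\ln\frac\rho{1+\theta}\ge\rho-1-\theta\ge\theta$. Initially $\phi=\rho\ln\Delta^0$, while $\phi>\rho\ln\epsilon-D$ as long as $\Delta>\epsilon$. This proves the bound.

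At the first iterate with $\Delta\le\epsilon$ we have $\phi\le\rho\ln\epsilon+\ln r_\epsilon$. Because $\rho>1$, this tends to $-\infty$ as $\epsilon\to0$. As $\phi$ is decreasing and $\rho\ln\Delta\le\phi+D$, the gap tends to zero. ∎

Now drop Assumption 2.2 and add to (P) the constraint that $x$ lie in a ball centered at $x^0$. After a translation and a scaling, $x^0=0$ and the constraint is $q(x):=1-\|x\|^2\ge0$. We use the barrier

$$\tilde F=\tfrac12F-\tfrac14\ln q .$$

Its Hessian is at least $\frac12I$, so $d$ exists in any Hilbert space.

Let the line through $x$ with direction $d$ meet the unit sphere at $y_+$ and $y_-$; if $d=0$, take any line through $x$. Consider the *enlarged system* that consists of the original constraints, with measure $\mu/2$, and the two tangent constraints $s_\pm(y)=1-\langle y_\pm,y\rangle\ge0$, with mass $1/4$ each. In Algorithm (S) we compute $u$, $U$ and $\int(1+u)$ for this system. We put $D=-\inf\tilde F$, and restrict the supremum in (1) to points of the open ball with $\delta\le1$.

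**Theorem 4.2** *For the problem with a ball constraint, under Assumption 2.1 and in any Hilbert space, Theorem 4.1 holds with $2N(6r_\epsilon)$ in place of $N(3r_\epsilon)$ and with weak cluster points. Proposition 2.1(ii) also remains valid.*

**Proof:** Let $\chi=1-\langle y_+,y_-\rangle$. At the point $y=\alpha y_++(1-\alpha)y_-$ of the chord we have $s_+=(1-\alpha)\chi$, $s_-=\alpha\chi$ and $q=2\alpha(1-\alpha)\chi$. Hence, along the open chord,

$$q=\frac{2s_+s_-}\chi,\qquad \frac{2y}q=\frac{y_+}{s_+}+\frac{y_-}{s_-},\qquad \frac2q=\frac1{s_+}+\frac1{s_-}.$$

So on the chord, the barrier of the enlarged system differs from $\tilde F$ by a constant and has the same gradient. Differentiating this gradient along the chord shows that (2) holds for the enlarged system. The analogue of $G$ for that system is $\tilde G=\frac12G+\frac1{2q}$, which does not depend on the line. Since $q\le1$, Jensen's inequality gives $\tilde F\le\ln\tilde G$. The tangent constraints are valid on the ball and equal $1$ at $x^0$. Thus (4) and Lemmas 3.1 and 3.3 hold with $\tilde F$ and $\tilde G$.

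Suppose $\tilde G(x)\le r$. If $U$ is attained at a tangent constraint, then $U^2\le4\|u\|_2^2$. Otherwise we repeat the proof of Lemma 3.2 for the original constraints. The point $y$ in that proof lies in the ball, and $G(x)\le2r$, so

$$U^2\le12N(6r)\int_Tu^2\,d\mu\le24N(6r)\|u\|_2^2 .$$

The proofs of Theorem 4.1 and Proposition 2.1(ii) now apply as before. ∎

In the next statement, a closed manifold is compact, without boundary and not necessarily connected, and $\mu$ is its normalized volume.

**Corollary 4.1** *In the setting of either theorem, the number of iterations is*

1. *$O(\epsilon^{-1}\ln(1/\epsilon))$ if $a,b$ are $C^2$ on a closed manifold of dimension one;*
2. *$e^{O(1/\epsilon)}$ if $a,b$ are $C^2$ on a closed manifold of dimension two;*
3. *$e^{O(1/\epsilon)}$ if $a,b$ are Lipschitz on finitely many copies of $[0,1]$ with normalized Lebesgue measure.*

**Proof:** The feasible slack functions are uniformly $C^2$, or uniformly Lipschitz. In the smooth cases the gradient of $s(\cdot,x)$ vanishes at a minimizer. So Proposition 2.1(ii) applies, with $\gamma=1/2$, $1$ and $1$ respectively. ∎

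Any $C^2$ problem on $[0,1]$ is brought into case 1 by the substitution $\eta\mapsto\sin^2\pi\eta$, which changes only the measure.

Under Assumption 2.2, the bounds in cases 1 and 3 also hold uniformly over all sufficiently fine equidistant meshes for which $z^0$ is a lower bound. To see this, note that $\min_{\|e\|=1}\max_\eta\langle a(\eta),e\rangle>0$, so the feasible sets for fine meshes lie in one ball. The mesh points within distance $\sigma$ of a given mesh point have measure at least a constant times $\sigma$. In case 1, the derivative of the slack at a minimizing mesh point is $O(h)$, where $h$ is the spacing. Hence $\kappa$ and $D$ are bounded independently of the mesh.

## 5 Examples on which no line search does better

Let $n\ge2$. Let $\nu$ be a rotation invariant probability measure on the closed unit ball of $\mathbf R^n$, whose support contains the unit sphere. Consider

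$$(E_\nu)\qquad -x_1\to\min,\qquad \langle a,x\rangle\le1\quad(a\in\operatorname{supp}\nu),\qquad x_2\ge0 .$$

The first family of constraints has measure $\nu/2$ and the last constraint has mass $1/2$. The feasible set is a half ball, and $z^*=-1$.

We supply the optimal value as the lower bound, so a valid update never changes $z$. A *search sequence* is any sequence of strictly feasible points with

$$x^{k+1}=x^k+\tau_k\,d(x^k,z^*),\qquad \tau_k\ge0 .$$

Nothing else is assumed about the $\tau_k$.

Write $q=1-\|x\|^2$ and $F_\nu(x)=-\int\ln(1-\langle a,x\rangle)\,d\nu$. Rotation invariance and the symmetry $a\mapsto-a$ give

$$\nabla F_\nu(x)=\frac x{w(q)},\qquad \frac1{w(q)}=\int\frac{d\nu}{q+a_1^{-2}-1}, \tag{7}$$

where the integrand is $0$ if $a_1=0$. They also give

$$G_\nu(x):=\int\frac{d\nu}{1-\langle a,x\rangle}=1+\frac{1-q}{w(q)}=\int\frac{d\nu}{1-(1-q)a_1^2}\ge\frac1{w(q)}. \tag{8}$$

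Let $P=1/w$. The Cauchy–Schwarz inequality gives $P^2\le-P'$ and $2P'^2\le PP''$. Hence $w'\ge1$ and $w$ is concave. Since $\nu\{|a_1|=1\}=0$, dominated convergence shows that $w(q)/q\to\infty$ as $q\to0$. So $w(0+)=0$ implies $w'(0+)=\infty$. By (8) and Proposition 2.1(i), $N$ is finite everywhere exactly when $w(0+)=0$.

**Lemma 5.1** *Let $x=(x_1,v,0,\dots,0)$ be strictly feasible. Put $\lambda=w(q)/v^2$ and $\bar t=2\rho/(1-x_1)$, and write $w=w(q)$, $w'=w'(q)$. Then $d_j=0$ for $j\ge3$, and*

$$d_1=\bar tw-\ell x_1,\qquad d_2=-\beta v,\qquad -2w'\langle x,d\rangle=(1-\ell)w, \tag{9}$$

*where*

$$\beta=\frac{\ell-\lambda}{1+\lambda},\qquad \ell=w\,\frac{\bar tx_1+\frac1{1+\lambda}+\frac1{2w'}}{x_1^2+\frac{v^2}{1+\lambda}+\frac w{2w'}} . \tag{10}$$

*Moreover, if $x^+=x+\tau d$ is strictly feasible and $w^+=w(q(x^+))$, then*

$$0<w^+\le w+\tau(1-\ell)w-w'(\tau\beta v)^2. \tag{11}$$

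**Proof:** Define $\ell$ by the last equation in (9). Differentiating (7) gives $\nabla^2F_\nu\,d=(d-(1-\ell)x)/w$. After multiplication by $2w$, the equation for $d$ becomes

$$d+\ell x+\lambda(d_2-v)e_2=\bar tw\,e_1 .$$

This gives the components of $d$. Substituting them in the last equation of (9) and solving for $\ell$ gives (10). Finally, (11) follows from the concavity of $w$ and

$$q(x^+)-q\le-2\tau\langle x,d\rangle-\tau^2d_2^2 .\qquad∎$$

Suppose $w(0+)=0$. Fix $0<v_*\le1/10$ such that $w'(q)\ge40$ whenever $w(q)\le v_*^2$. Let

$$\mathcal T=\{(x_1,v,0,\dots,0):\ x_1>0,\ q>0,\ 0<v\le v_*,\ w(q)\le v^2\}.$$

By (7), the points of the central path satisfy $w(q)=v^2$, so $\mathcal T$ contains the final part of that path.

**Theorem 5.1** *Let $\rho>1$.*

*(a) Suppose $w(0+)=0$. Let $x^0\in\mathcal T$, $\delta_0=1-\|x^0\|$ and $0<\epsilon\le\min\{(x_2^0)^2/8,\ \delta_0/32\}$. If a search sequence from $x^0$ has $\langle c,x^K\rangle-z^*\le\epsilon$, then*

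$$K\ \ge\ \frac{\epsilon}{6\,w^{-1}(16\epsilon)}\ \ge\ \frac{\delta_0}{768}\,N\Big(\frac{\delta_0}{32\,\epsilon}\Big).$$

*(b) Suppose $w(0+)>0$. Then there is a strictly feasible $x^0$ such that, along every search sequence from $x^0$, the objective stays bounded away from $z^*$.*

**Proof:** (a) *The set $\mathcal T$ cannot be left.* In $\mathcal T$, concavity gives $q\le w/w'\le v^2/40$. Hence $x_1>0.99$, and

$$\bar tv^2=\frac{2\rho(1+x_1)v^2}{q+v^2}>3.8 .$$

The denominator of $\ell$ in (10) is less than $1.01$, so $\Lambda:=\ell/\lambda\ge2$. Thus $\beta=\lambda(\Lambda-1)/(1+\lambda)>0$. Put $\zeta=\tau\beta\ge0$, so that $v^+=(1-\zeta)v$. Since $\lambda\le1$,

$$\tau\lambda(1-\ell)=\zeta\,\frac{(1+\lambda)(1-\lambda\Lambda)}{\Lambda-1}=\zeta\Big(-2+(1-\lambda)\frac{\Lambda(2+\lambda)-1}{\Lambda-1}\Big)\le\zeta\big(-2+5(1-\lambda)\big).$$

Dividing (11) by $v^2$ gives

$$0<\frac{w^+}{v^2}\le\lambda-2\zeta+5\zeta(1-\lambda)-w'\zeta^2. \tag{12}$$

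The right side is at most $1+3\zeta-40\zeta^2=(1-5\zeta)(1+8\zeta)$, so $\zeta<1/5$. Using this in (12) gives $w^+/v^2\le1-2\zeta\le(1-\zeta)^2$, that is, $w^+\le(v^+)^2$. The same holds for every shorter step, so $|x_1|>0.99$ along the whole segment and $x_1$ stays positive. Therefore $x^+\in\mathcal T$.

*Counting the steps.* Let $q_k$, $v_k$, $w_k$ be the values at $x^k$, and let $\xi_k=v_k-v_{k+1}\ge0$. By (12),

$$w'(q_k)\,\xi_k^2\le w_k-w_{k+1}+3v_k\xi_k. \tag{13}$$

Put $\bar v=\sqrt{2\epsilon}$, so that $v_0\ge2\bar v$. Since $1-x_1\ge v^2/2$, we have $v_K\le\bar v$. Let $i$ and $j$ be the first indices with $v_i\le2\bar v$ and $v_j\le\bar v$. As $\zeta<1/5$, we have $v_i\ge\frac85\bar v$, and so

$$\tfrac35\bar v\le\sum_{k=i}^{j-1}\xi_k\le2\bar v .$$

Let $\bar q=w^{-1}(8\epsilon)$. For $k\ge i$ we have $w_k\le4\bar v^2=8\epsilon$, hence $w'(q_k)\ge w'(\bar q)$. Summing (13) gives

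$$w'(\bar q)\sum_{k=i}^{j-1}\xi_k^2\le4\bar v^2+12\bar v^2=16\bar v^2 .$$

By the Cauchy–Schwarz inequality, $K\ge j-i\ge\frac9{400}w'(\bar q)$. Concavity gives $8\epsilon\le w'(\bar q)\,w^{-1}(16\epsilon)$, and the first inequality of (a) follows.

*Comparison with $N$.* The slacks at $x^0$ of the first family lie in $[\delta_0,2]$. Let $x$ be any strictly feasible point. After normalization, its slacks in that family are at least $q/4$, and (8) gives $G(x)\ge\delta_0/(2w(q))$. If $\delta(x)$ is attained at the constraint $x_2\ge0$, then $G\delta\ge1/2$. So in all cases

$$\frac1{G(x)\delta(x)}\le\max\Big\{2,\ \frac{8w(q)}{\delta_0\,q}\Big\}=\frac{8w(q)}{\delta_0\,q}.$$

If $G(x)\le\delta_0/(32\epsilon)$, then $w(q)\ge16\epsilon$. Since $w(q)/q$ is nonincreasing,

$$N\Big(\frac{\delta_0}{32\epsilon}\Big)\le\frac{128\,\epsilon}{\delta_0\,w^{-1}(16\epsilon)} .$$

This is the second inequality.

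(b) Write $\underline w=w(0+)$. Take a small $v_0>0$, and then $0<q_0\le v_0^2$ with $w(q_0)\le\frac98\underline w$. Consider the points $(x_1,v,0,\dots,0)$ with

$$x_1>0,\qquad 0<q\le q_0,\qquad v_0/2\le v\le2v_0 .$$

In this region $\bar t\ge2\rho/(5v_0^2)$, and the denominator of $\ell$ in (10) is at most $1+w(1)/2$. If $v_0$ is small enough, then $x_1\ge1/2$ and $\ell\ge2$ throughout the region. Hence $|\beta|\le\ell\le2(\ell-1)$. By (11), $w^+\le w$ and $\tau(\ell-1)\le(w-w^+)/\underline w$. It follows that

$$|v^+-v|\le4v_0\,(w-w^+)/\underline w .$$

Start at the point with $q=q_0$ and $v=v_0$. The right sides sum to at most $v_0/2$. By induction the sequence stays in the region, with $x_1$ positive by the continuity argument used in (a). Thus $1-x_1^k\ge v_0^2/8$ for all $k$. ∎

**Corollary 5.1** *Let $\nu$ be the uniform measure on the sphere $S^p\subset\mathbf R^{p+1}$. There is a starting point from which, for all small $\epsilon$, every search sequence needs*

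1. *at least $1/(1536\,\epsilon)$ steps to reach accuracy $\epsilon$ if $p=1$;*
2. *at least $\frac\epsilon6e^{1/(16\epsilon)}$ steps if $p=2$.*

*If $p\ge3$, there is a starting point from which no search sequence approaches the optimal value.*

**Proof:** For $p=1$, $G_\nu=q^{-1/2}$. By (8), $w=\sqrt q+q$, so $w^{-1}(y)\le y^2$.

For $p=2$, $G_\nu=\frac1{2\|x\|}\ln\frac{1+\|x\|}{1-\|x\|}$. This tends to infinity as $q\to0$ and is at most $\ln(1/q)$ for small $q$. By (8), $w(0+)=0$ and $w^{-1}(y)\le e^{-1/y}$ for small $y$.

For $p\ge3$, the density of $a_1$ is proportional to $(1-a_1^2)^{(p-2)/2}$. Hence $\int(1-a_1^2)^{-1}d\nu<\infty$ and $w(0+)>0$. In each case Theorem 5.1 applies. ∎

We may regard $x_2\ge0$ as a constant family of constraints on a second copy of $S^p$. So cases 1 and 2 of Corollary 4.1 are sharp, up to the logarithm and the constant in the exponent.

All three behaviors also occur in the format of [5], with $m=2$ and continuous data on $[0,1]$. Indeed, Hilbert's curve followed by area preserving spherical coordinates maps $[0,1]$ continuously onto $S^p$ and carries Lebesgue measure to $\nu$. This change of index leaves $\phi$ unchanged. We do not know whether the exponential bound in case 3 of Corollary 4.1 is attained by Lipschitz data on $[0,1]$.

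It remains to show that the square in Algorithm (S) cannot be lowered. The mechanism is the one found in [6, 7, 12] for other directions.

**Proposition 5.1** *Let $\nu$ be uniform on the unit circle, $\rho>1$ and $z=z^*$. Choose $\tau$ either*

*(i) by exact minimization of $\phi$ along $d$, as in [5], or*

*(ii) as $\tau=\tau_0\max\{1,U\}^{-\alpha}$, with $0<\tau_0<1$ and $1\le\alpha<2$.*

*Then, from a nonempty open set of starting points, the iterates converge to a nonoptimal boundary point.*

**Proof:** Let $y$ be a point of the circle with $y_1,y_2>0$, and let $x\to y$. Here $w\sim\sqrt q$ and $w'\sim1/(2\sqrt q)$. Lemma 5.1 gives

$$\frac d{\sqrt q}\to g\,(y_2,-y_1),\qquad \frac{-2\langle x,d\rangle}q\to2,\qquad g=\frac{2\rho(1+y_1)-y_1}{y_2}>2 .$$

Hence $q(x+\tau d)/q\to R(\tau):=1+2\tau-g^2\tau^2$, and the feasible values of $\tau$ stay bounded.

(i) We have $F_\nu=-\ln\frac{1+\sqrt q}2$. Its slope along the ray is $+\infty$ at the circle, so the minimizer is strictly feasible. Uniformly over feasible $\tau$,

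$$\frac2{\sqrt q}\big(\phi(x+\tau d,z^*)-\phi(x,z^*)\big)=1-g^2\tau-\sqrt{\max\{R(\tau),0\}}+o(1).$$

On $\{R\ge0\}$ the limit has a unique minimizer, given by $g^2\sqrt R=g^2\tau-1$. Since $(g^2\tau-1)^2=1+g^2(1-R)$, this means $R=g^{-2}$. Thus $q(x^+)/q\to g^{-2}<1$.

(ii) The number $1/U$ is the least $|\tau|$ for which $x+\tau d$ is on the boundary. From the roots of $R$ we get $U\to1+\sqrt{1+g^2}$. As $y_2\to0$ we have $g\to\infty$. Since $\alpha<2$, we may fix $y$ so that the limiting step satisfies $g^2\tau>2$. Then $q(x^+)/q\to R(\tau)<1$.

In both cases there are a neighborhood of $y$ that is bounded away from the optimum, and constants $\vartheta<1$ and $C$, such that $q(x^+)\le\vartheta q$ and $\|x^+-x\|\le C\sqrt q$ in that neighborhood. The total displacement is then at most $C\sqrt{q(x^0)}/(1-\sqrt\vartheta)$. Iterates that start close enough to $y$ therefore stay in the neighborhood and converge to a boundary point there. ∎

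In particular, the additional assumptions in the convergence theorem of [5] cannot simply be dropped, even for analytic data in two variables. On the same problem, Algorithm (S) reaches accuracy $\epsilon$ from any strictly feasible point in $O(\epsilon^{-1}\ln(1/\epsilon))$ iterations.
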